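\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}

\title{Log-utility control with self-exciting processes\\ and announced jump sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study log-utility control of a linear SDE driven by a self-exciting process with positive jumps, when the agent is told the sizes of the next $k$ jumps but not their times. The law of a jump size depends on the intensity, so later sizes carry information about the time of the next jump. Suppose that the intensity has a concave, Lipschitz, mean-reverting drift, as under exponential decay. We prove that, for every jump law, all sizes beyond the next $k$ are together worth at most $(\ln k+O(1))/(2k)$ per jump, plus a boundary term of order $\ln k$. For $k=1$, the best constant over all jump laws and horizons is Euler's constant. For large $k$, we construct jump laws, depending on $k$, that attain the bound asymptotically. We also characterize the mean-reverting Lipschitz drifts for which a bound uniform in the jump law and the horizon exists.
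\end{abstract}

\section{Introduction}

In this paper, we ask how much an agent who controls a self-exciting jump SDE gains from being told the sizes of future jumps, and how far ahead it pays to look.

Self-exciting point processes go back to Hawkes \cite{Hawkes}. We work with the SDE-driven version of Eyjolfsson and Tj\o stheim \cite{ET}, in which the size $Y_i$ of the jump at time $T_i$ is drawn from a law $\nu(\lambda_{T_i-},\cdot)$ that depends on the intensity $\lambda$. Eyjolfsson and Dahl \cite{ED} recently formulated maximum principles for systems with such a driver. Our question comes from the proof of their Lemma 2, where $Y_i$ is also taken to be known at the previous jump time $T_{i-1}$. These two conventions interact. The intensity moves between jumps, so an announced size is evidence about when the jump will come. Moreover, the waiting time affects the later intensities, and through them the later sizes. Each further announcement can therefore add evidence about the same jump time.

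Let $V_k$ be the maximal expected log-utility, at a horizon $\tau$, of an agent who always knows the next $k$ sizes. We assume that the jumps are positive and that the drift $\mu$ of the intensity is Lipschitz and mean-reverting. If $\mu$ is concave, we prove that for every jump law $\nu$,
\[
V_\infty\le V_k+\frac{\eta_k}{k}\big(E[N_{\tau-}]+k-1\big),\qquad \eta_1=\gamma,\quad \eta_k\le\tfrac12\ln\frac{2\pi(k+1)}{e}.
\]
Here, $N_{\tau-}$ counts the jumps before $\tau$ and $\gamma=0.5772\ldots$ is Euler's constant. Thus the next size can be worth any amount, but all the remaining sizes add at most $\gamma$ per jump. Neither $\gamma$ nor the asymptotic rate $(\ln k)/(2k)$ can be improved. Without concavity, a uniform bound exists if and only if the relative decay rate $-\mu(x)/x$ is non-decreasing up to a constant factor. The worst-case rate is then still of order $(\ln k)/k$, although we do not determine its constant in general.

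The link between logarithmic utility and information is classical, see Kelly \cite{Kelly}, Amendinger et al.\ \cite{AIS} and Ankirchner et al.\ \cite{ADI}. Our Lemma \ref{lem:value} is a version of it, and the new results are the sharp estimates of the information. For jump models, Elliott and Jeanblanc \cite{EJ} consider an agent who knows the number of jumps. Closest to our setting are Ernst and Rogers \cite{ER} and Ernst and Mostovyi \cite{EM}, whose agent receives a signal about the next jump size. Their jumps are compound Poisson, so the sizes say nothing about the times.

Our problem is also one of fixed-lag smoothing, with the intensity as signal and the sizes as observations. Decay rates in such problems are known under assumptions on the observation channel, see Venkat et al.\ \cite{Venkat} for Gaussian channels, Lember \cite{Lember} for finite chains, and Gassiat et al.\ \cite{GLM} for filters of non-ergodic signals. We allow every channel $\nu$, and the observations feed back into the signal. For prediction from a window of length $k$, Sharan et al.\ \cite{Sharan} obtain the error $I/k$ without mixing, where $I$ is the information between past and future. Our telescoping argument follows the same idea, but in our problem no bound of order $1/k$ holds uniformly in $\nu$. We know of no earlier treatment of the value of look-ahead for intensity-dependent jump sizes.

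The remaining sections are arranged in the following way. Section \ref{sec:framework} describes the process, and Section \ref{sec:problem} the control problem. In Section \ref{sec:upper}, we state the upper bound, establish some lemmas and prove the bound. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:equiv} the characterization of the drifts. In Section \ref{sec:application}, we apply the results to concave drifts.

\section{The framework: Self-exciting processes with positive jumps}
\label{sec:framework}

As in \cite{ET,ED}, let $0=T_0<T_1<T_2<\cdots$, $N_t=\sum_{i\ge1}\one_{\{T_i\le t\}}$ and $U_t=\sum_{i=1}^{N_t}Y_i$. In the filtration $\{\mathcal F_t\}$ generated by $U$, the process $N$ has the intensity $\lambda_{t-}$, where
\begin{equation}\label{eq:intensity}
d\lambda_t=\mu(\lambda_t)dt+dU_t
\end{equation}
starts from $\lambda_0>0$. Given $T_i$ and the earlier jumps, $Y_i$ has the law $\nu(\lambda_{T_i-},\cdot)$. The factor $\beta$ in front of $dU_t$ in \cite{ED} is taken positive and absorbed into the sizes. The following assumption is in force throughout.

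\begin{assumption}\label{ass:model}
\begin{enumerate}
\item The drift $\mu$ is Lipschitz and mean-reverting: $\mu(\lambda_0)=0$ and $\mu<0$ on $(\lambda_0,\infty)$.
\item The jump law $\nu$ is a Borel probability kernel from $[\lambda_0,\infty)$ to $(0,\infty)$.
\end{enumerate}
\end{assumption}

\begin{defin}(Relative decay rate and depth)
Let
\[
r(x):=-\frac{\mu(x)}{x},\qquad L:=\sup_{\lambda_0<x\le y}\frac{r(x)}{r(y)}\in[1,\infty],\qquad \zeta(x):=\int_x^{\lambda_0+1}\frac{dv}{r(v)}.
\]
We call $\zeta(x)$ the depth of the level $x$.
\end{defin}

Note that $L=1$ exactly when $r$ is non-decreasing. On $[\lambda_0,\infty)$, the function $r$ is bounded and Lipschitz, and $r(\lambda_0)=0$. Hence $\zeta$ is a decreasing bijection from $(\lambda_0,\infty)$ onto $\R$, and $\zeta(\lambda_0)=\infty$.

Between jumps, and above $\lambda_0$, we have $d\zeta(\lambda_t)=\lambda_tdt$. So during the $i$th waiting time the depth grows by $\xi_i:=\int_{T_{i-1}}^{T_i}\lambda_tdt$, which is standard exponential and independent of $\mathcal F_{T_{i-1}}$. A jump of size $y$ moves the depth $s$ to $\phi_y(s):=\zeta(\zeta^{-1}(s)+y)$, and
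\begin{equation}\label{eq:phi}
\phi_y\circ\phi_{y'}=\phi_{y+y'},\qquad 0<\phi_y'(\zeta(x))=\frac{r(x)}{r(x+y)}\le L.
\end{equation}
Let $P_x$ be the law of the process when \eqref{eq:intensity} starts from $x$, so that $P=P_{\lambda_0}$. Given $\mathcal F_{T_i}$, the process after $T_i$ has the law $P_{\lambda_{T_i}}$. Under $P_x$ with $x>\lambda_0$, the depths $Z_i:=\zeta(\lambda_{T_i-})$ satisfy
\begin{equation}\label{eq:chain}
Z_1=\zeta(x)+\xi_1,\qquad Z_{i+1}=\phi_{Y_i}(Z_i)+\xi_{i+1},
\end{equation}
and $T_1$, $\xi_1$ and $Z_1$ determine each other.

\begin{notation}
We write $Y_{i:j}=(Y_i,\ldots,Y_j)$, with $j=\infty$ allowed. The symbols $H$, $h$, $I$ and $D$ denote Shannon entropy, differential entropy, mutual information and relative entropy, in natural logarithms. A subscript $x$ refers to $P_x$. By $\Gamma_m$ we mean a sum of $m$ independent standard exponentials, independent of all else. In particular, $h(\Gamma_1)=1$.
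\end{notation}

We use the standard properties of these quantities, see Polyanskiy and Wu \cite{PW}. Besides the chain rule and the data processing inequality, we need the following three. Mutual information is lower semicontinuous under convergence in law. Relative entropy is the increasing limit of its values on refining finite partitions that generate the $\sigma$-algebra. Finally, for random variables $A,B,W$ and any kernel $Q_A$ that depends only on $A$,
\begin{equation}\label{eq:golden}
E\big[D(P_{W|A,B}\|Q_A)\big]=E\big[D(P_{W|A}\|Q_A)\big]+I(W;B\mid A)\quad\text{in }[0,\infty].
\end{equation}

\section{The control problem with announced jump sizes}
\label{sec:problem}

For $k\in\{1,2,\ldots,\infty\}$, an agent with look-ahead $k$ has the filtration
\[
\mathcal G^k_t:=\mathcal F_t\vee\sigma\big(Y_j\one_{\{j\le N_t+k\}}:j\ge1\big).
\]
The agent chooses an exposure $\pi$ to the jumps, and pays for it at the rate $\rho(\lambda_t)$. Here, $\rho$ is a Borel function such that $\rho(x)/x$ lies between two positive constants. The state equation, understood pathwise, is
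\begin{equation}\label{eq:state}
dX_t=X_{t-}\pi_t\big(dU_t-\rho(\lambda_t)dt\big),\qquad X_0=1.
\end{equation}
In the log-utility application of \cite{ED}, the control is a consumption rate, and its optimal value does not involve the law of $U$. In \eqref{eq:state}, the control acts on the jump coefficient instead.

\begin{defin}(Horizons and admissible controls)
A horizon is a time $\tau=T\wedge T_n$, with $T\in(0,\infty]$, $n\in\{1,2,\ldots,\infty\}$ and $T_\infty:=\infty$, such that $N_{\tau-}:=\#\{i\ge1:T_i<\tau\}$ has finite mean. The set $\mathcal A_k$ consists of the $\{\mathcal G^k_t\}$-predictable $\pi$ such that, almost surely on $[0,\tau]$, $\pi$ is Lebesgue integrable, $X$ is bounded below by a positive constant, and $1+\pi_tY_{N_{t-}+1}\ge0$.
\end{defin}

The last condition says that the agent can always cover the announced jump. We compare the values
\[
V_k(\tau):=\sup_{\pi\in\mathcal A_k}E[\ln X_\tau]\in[0,\infty],
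\]
which are non-decreasing in $k$.

\begin{example}(Sizes reveal times)
Let the jump size be $2$ when $\lambda_{T_i-}>c$ and $1$ otherwise, where $c>\lambda_0$. If $\lambda_{T_{i-1}}>c$ and $Y_i=1$ is announced, then no jump can occur until the intensity has fallen to $c$. So $\lambda$ is not the intensity of $N$ in $\{\mathcal G^1_t\}$. For this reason we do not use the compensators in Lemma 2 of \cite{ED}.

If instead $Y_i=\lambda_{T_i-}/(1+\lambda_{T_i-})$, then $Y_i$ reveals $T_i$ exactly for $i\ge2$. By \eqref{eq:value} below, $V_1(T)=\infty$ for all $T\in(0,\infty)$.
\end{example}

\section{A universal upper bound}
\label{sec:upper}

We first state the main theorem. The lemmas behind it are in Section \ref{sec:lemmas}, and the proof is in Section \ref{sec:proof}. For $L<\infty$, define the increasing sequence
\[
\eta_k:=\begin{cases}
h(\Gamma_{k+1})-1=\ln k!+k\Big(1+\gamma-\sum_{j=1}^k\frac1j\Big)&\text{if }L=1,\\[\smallskipamount]
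\ln(1+Lk)&\text{if }L>1.
\end{cases}
\]
If $L=1$, then $\eta_1=\gamma$, and comparison with a Gaussian of the same variance gives $\eta_k\le\frac12\ln(2\pi(k+1)/e)$.

\begin{theorem}(The upper bound)\label{thm:upper}
Assume that $L<\infty$. For every jump law, every horizon $\tau$ and every integer $k\ge1$,
\begin{equation}\label{eq:main}
V_\infty(\tau)\le V_k(\tau)+\frac{\eta_k}{k}\big(E[N_{\tau-}]+k-1\big).
\end{equation}
In particular, if $V_1(\tau)<\infty$, then $V_\infty(\tau)<\infty$. In that case we have the stronger inequality
\begin{equation}\label{eq:sum}
\sum_{m=1}^k\big(V_\infty(\tau)-V_m(\tau)\big)\le\eta_k\big(E[N_{\tau-}]+k-1\big).
\end{equation}
\end{theorem}

\subsection{Some lemmas}
\label{sec:lemmas}

For $k\ge1$, define
\[
g_k(x):=I_x(T_1;Y_{k+1:\infty}\mid Y_{1:k}),\qquad G_k(\tau):=E\Big[\sum_{i\ge1}\one_{\{T_i<\tau\}}g_k(\lambda_{T_i})\Big].
\]
By the chain rule, $g_k$ is non-increasing in $k$. Also, $g_k(\lambda_0)=0$, since under $P_{\lambda_0}$ the time $T_1$ is independent of all the sizes. The first lemma is Kelly's betting argument \cite{Kelly}, applied to each waiting time.

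\begin{lemma}(The values can be expressed via information)\label{lem:value}
For every horizon $\tau$ and every integer $k\ge1$,
\begin{equation}\label{eq:gap}
V_\infty(\tau)\le V_k(\tau)+G_k(\tau)\le V_\infty(\tau)+\sup_xg_k(x).
\end{equation}
The first inequality is an equality if $\tau=T_n$. If all sizes lie in a compact subset of $(0,\infty)$, then for some finite $C$,
\begin{equation}\label{eq:finite}
V_1(\tau)\le E\Big[\sum_{i\ge0}\one_{\{T_i<\tau\}}\big(C+I_{\lambda_{T_i}}(T_1;Y_1)\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
On $\{T_{i-1}<\tau\}$, let $\theta:=T-T_{i-1}$ and $W_i:=(T_i-T_{i-1})\wedge\theta$. Let $P^k_i$ be the law of $W_i$ given $\mathcal H^k_i:=\mathcal F_{T_{i-1}}\vee\sigma(Y_{i:i+k-1})$. Let $x_t$ solve $\dot x=\mu(x)$ from $\lambda_{T_{i-1}}$, and put $q(t):=\rho(x_t)/Y_i$. Let $Q_i$ be the law of a waiting time with hazard rate $q$, truncated at $\theta$. We claim that for $1\le k\le\infty$,
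\begin{equation}\label{eq:value}
V_k(\tau)=E\Big[\sum_{i\ge1}\one_{\{T_{i-1}<\tau\}}D(P^k_i\|Q_i)\Big].
\end{equation}

The filtration $\{\mathcal G^k_t\}$ is generated by an initial $\sigma$-algebra and a marked point process. Hence, on $(T_{i-1},T_i]$, the predictable processes are the jointly measurable functions of time and $\mathcal H^k_i$, see Jacod \cite{Jacod}. For $\pi\in\mathcal A_k$, we can thus write $1+\pi_{T_{i-1}+t}Y_i=u(t)$ for $0<t\le W_i$, where $u\ge0$ is such a function. Solving \eqref{eq:state} gives
\[
\frac{X_{T_i\wedge\tau}}{X_{T_{i-1}}}=R(W_i),\qquad R(w):=u(w)^{\one_{\{w<\theta\}}}\exp\Big(-\int_0^w(u(t)-1)q(t)dt\Big).
\]
The measure $R\,dQ_i$ is the possibly defective law of a truncated waiting time with hazard rate $uq$, so its mass is at most one. By Jensen's inequality, $\int\ln R\,dP^k_i\le D(P^k_i\|Q_i)$. Therefore, for each $j$, $E[\ln X_{T_j\wedge\tau}]$ is at most the right hand side of \eqref{eq:value}. As $\ln X$ is bounded below, Fatou's lemma gives the same bound for $E[\ln X_\tau]$.

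Conversely, take $\varepsilon\in(0,1)$ and partition $[0,\theta)$ by a finite dyadic grid, adding the cell $\{\theta\}$ if $\theta<\infty$. On each cell $A$, put $R:=\varepsilon+(1-\varepsilon)P^k_i(A)/Q_i(A)$. This factor is produced by
\[
u(t):=R(t)\,Q_i([t,\theta])\Big/\int_{[t,\theta]}R\,dQ_i ,
\]
because $uq$ is then the hazard rate of $R\,dQ_i$. Before the jump, $X_{T_{i-1}+t}/X_{T_{i-1}}$ is the $Q_i$-average of $R$ over $[t,\theta]$, which is at least $\varepsilon$. Use this control for $i\le j$ and $\pi=0$ afterwards. Then $X\ge\varepsilon^j$, the control is admissible, and
\[
\int\ln R\,dP^k_i\ge\ln(1-\varepsilon)+\sum_AP^k_i(A)\ln\frac{P^k_i(A)}{Q_i(A)}.
\]
Refine the grid, let $\varepsilon\to0$ and then let $j\to\infty$. Monotone convergence proves \eqref{eq:value}.

Given $\mathcal F_{T_{i-1}}$, the law $Q_i$ depends only on $Y_i$. By \eqref{eq:golden}, passing from $k$ to $\infty$ adds $I_x(T_1\wedge\theta;Y_{k+1:\infty}\mid Y_{1:k})$, with $x=\lambda_{T_{i-1}}$, to the conditional mean of the $i$th term in \eqref{eq:value}. By the chain rule and the Markov property at time $\theta$,
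\[
g_k(x)=I_x(T_1\wedge\theta;Y_{k+1:\infty}\mid Y_{1:k})+P_x(T_1>\theta)\,g_k(x_\theta).
\]
The last term is absent if $T=\infty$. Otherwise, its expected sum over $i$ is at most $\sup g_k$, since $T_{i-1}<T<T_i$ for at most one $i$. This proves \eqref{eq:gap} and the case of equality.

Finally, let $P_i$ be the law of $W_i$ given $\mathcal F_{T_{i-1}}$. Its hazard rate is $x_t$. If the sizes lie in a compact subset of $(0,\infty)$, then $q(t)/x_t$ lies between two positive constants, so $\ln(dP_i/dQ_i)(W_i)\le C'(1+\xi_i)$ for a constant $C'$. The conditional mean of $D(P^1_i\|P_i)$ is at most $I_x(T_1;Y_1)$. Adding the two bounds gives \eqref{eq:finite}.
\end{proof}

The next inequality is of the entropic Kneser--Poulsen type studied by Aishwarya et al.\ \cite{AALMZ} and, for Gaussian noise, by Aishwarya and Li \cite{AL}. We need it for Gamma noise, and prove it by the single crossing argument of Karlin and Novikoff \cite{KN}.

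\begin{lemma}(Monotone contractions reduce entropy)\label{lem:contraction}
Let $Z$ be integrable, let $\phi$ be non-decreasing and $1$-Lipschitz, and let $m\ge1$. Then $h(\phi(Z)+\Gamma_m)\le h(Z+\Gamma_m)$.
\end{lemma}

\begin{proof}
Let $F$ and $f$ be the distribution function and density of $\Gamma_m$, with $f(0):=0$. Put $J:=f\circ F^{-1}$ on $(0,1)$ and $J(0):=0$, so that $f=J\circ F$. The derivative $J'=(f'/f)\circ F^{-1}$ is non-increasing and at least $-1$. Hence the functions $J_n(u):=\min(J(u),nu)$ are concave and Lipschitz on $[0,1)$, and they increase to $J$.

Fix $u\in(0,1)$. Let $t_1$ and $t_2$ be the $u$-quantiles of $\phi(Z)+\Gamma_m$ and $Z+\Gamma_m$. The functions $A(z):=F(t_1-\phi(z))$ and $B(z):=F(t_2-z)$ satisfy $E[A(Z)]=E[B(Z)]=u$. Since $z-\phi(z)$ is non-decreasing, either $A(Z)=B(Z)$ almost surely, or there is a $z_0$ with $B\ge A$ to its left and $B\le A$ to its right. With right derivatives, $\kappa(z):=J_n'(A(z))$ is non-decreasing. So in the second case,
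\[
E[J_n(B(Z))-J_n(A(Z))]\le E\big[(\kappa(Z)-\kappa(z_0))(B(Z)-A(Z))\big]\le0.
\]
Letting $n\to\infty$, we get $E[f(t_2-Z)]\le E[f(t_1-\phi(Z))]$ in both cases. That is, at corresponding quantiles, $Z+\Gamma_m$ has the smaller density. The entropy is the integral over $u$ of minus the log-density at the $u$-quantile, and the lemma follows.
\end{proof}

We now bound the uncertainty about the depth that remains when the sizes are known. For $x>\lambda_0$, put $f_m(x):=h_x(Z_{m+1}\mid Y_{1:m})-1$, so that $f_0=0$.

\begin{lemma}(Growth of the conditional entropy)\label{lem:growth}
If $L<\infty$, then $0\le f_m(x)\le\eta_m$ for all $m\ge1$ and $x>\lambda_0$.
\end{lemma}

\begin{proof}
We have $f_m\ge0$ because $\xi_{m+1}$ is independent of $(Z_m,Y_{1:m})$. By \eqref{eq:phi} and \eqref{eq:chain},
\[
Z_{m+1}-\phi_{Y_1+\cdots+Y_m}(\zeta(x))=\xi_{m+1}+\sum_{i=1}^m\big(\phi_{Y_i+\cdots+Y_m}(Z_i)-\phi_{Y_i+\cdots+Y_m}(Z_i-\xi_i)\big).
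\]
The $i$th summand lies in $[0,L\xi_i]$. So, up to a function of $Y_{1:m}$, $Z_{m+1}$ is a non-negative variable with mean at most $1+Lm$. The exponential law maximizes entropy for a given mean, and hence $f_m\le\ln(1+Lm)$.

Let $L=1$ and put $b_i:=h_x(Z_i+\Gamma_{m+1-i}\mid Y_{1:i-1})$, with $\Gamma_0:=0$. For $1\le i\le m$, equation \eqref{eq:chain} and Lemma \ref{lem:contraction}, applied conditionally on $Y_{1:i}$, give
\[
b_{i+1}=h_x(\phi_{Y_i}(Z_i)+\Gamma_{m+1-i}\mid Y_{1:i})\le h_x(Z_i+\Gamma_{m+1-i}\mid Y_{1:i})\le b_i.
\]
Hence $f_m(x)+1=b_{m+1}\le b_1=h(\Gamma_{m+1})$.
\end{proof}

\subsection{Proof of the upper bound}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\Pi f(x):=E_x[f(\lambda_{T_1})]$ and let $x>\lambda_0$. Given $Z_{m+1}$, the sizes $Y_{m+1:\infty}$ are independent of $(Z_1,Y_{1:m})$. By data processing and the Markov property at $T_1$,
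\begin{align*}
g_m(x)&\le I_x(Z_1;Z_{m+1}\mid Y_{1:m})\\
&=h_x(Z_{m+1}\mid Y_{1:m})-h_x(Z_{m+1}\mid Z_1,Y_{1:m})=f_m(x)-\Pi f_{m-1}(x).
\end{align*}
In particular,
\begin{equation}\label{eq:gbound}
0\le g_k\le g_1\le\eta_1.
\end{equation}
Let $\Phi:=f_1+\cdots+f_{k-1}$. By Lemma \ref{lem:growth}, $0\le\Phi\le(k-1)\eta_k$, and summing over $m$ gives
\[
\sum_{m=1}^kg_m\le\eta_k+\Phi-\Pi\Phi.
\]
Since $\{T_i<\tau\}\in\mathcal F_{T_i}$ and $E[N_{\tau-}]<\infty$,
\[
E\Big[\sum_{i=1}^{N_{\tau-}}(\Phi-\Pi\Phi)(\lambda_{T_i})\Big]=E\Big[\sum_{i=1}^{N_{\tau-}}\big(\Phi(\lambda_{T_i})-\Phi(\lambda_{T_{i+1}})\big)\Big]\le(k-1)\eta_k.
\]
Consequently,
\[
kG_k(\tau)\le\sum_{m=1}^kG_m(\tau)\le\eta_k\big(E[N_{\tau-}]+k-1\big).
\]
Both \eqref{eq:main} and \eqref{eq:sum} now follow from \eqref{eq:gap}.
\end{proof}

\section{A matching lower bound}
\label{sec:lower}

For $L=1$, the increments $\eta_k-\eta_{k-1}$ are close to $1/(2k)$, so \eqref{eq:sum} might suggest that the factor $\ln k$ in \eqref{eq:main} can be removed. In this section, we show that it cannot.

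\begin{theorem}(The lower bound)\label{thm:lower}
Assume that $L<\infty$. There is a constant $C$ such that the following holds with $c_k:=\frac12\ln k-3\ln\ln k-C$. For every sufficiently large $k$, there is a jump law with finitely many sizes, for which every finite $T$ is a horizon, all values are finite, and
\begin{itemize}
\item[$(i)$] $V_\infty(T_n)-V_k(T_n)\ge c_k$ for some $n=O(k/\ln k)$,
\item[$(ii)$] $\displaystyle\liminf_{T\to\infty}\frac{V_\infty(T)-V_k(T)}{E[N_T]}\ge\frac{c_k}{k}$.
\end{itemize}
\end{theorem}

For $L=1$, item $(ii)$ matches the per-jump term of \eqref{eq:main} to leading order, and item $(i)$ matches the boundary term.

The construction runs in cycles. At first the sizes say nothing, and the depth builds up an uncertainty of order $k^{1/2-o(1)}$. For about $k$ further jumps, the sizes report the depth modulo $M\approx3\ln k$. This reveals the new increments to the nearest unit, so the old uncertainty is neither resolved nor blurred. A final jump then discloses it. Reporting a residue is familiar from coding with side information, see Zamir et al.\ \cite{ZSE}. The reports must be switched on gradually, since a sharp threshold would itself reveal the depth.

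\begin{proof}
\emph{Step 1: The jump law.} Let
\[
\ell:=\frac{k}{\ln^2k},\quad a:=\Big\lfloor\frac{k}{\ln^4k}\Big\rfloor,\quad b:=\lceil12\ell\ln k\rceil,\quad m:=k+b,\quad d:=k+2b,
\]
\[
M:=\lceil3\ln k\rceil+1,\qquad\delta:=k^{-4},\qquad p(s):=\frac1{1+k^3e^{-s/\ell}}.
\]
For large $k$, $1\le a<b<m<d\le3k/2$. A jump from a depth $s\ge d$, including $s=\infty$, has size $1$. We call it a reset. A jump from a depth $s<d$ has size
\[
\varepsilon\quad\text{with probability }1-p(s),\qquad\varepsilon\big(2+(\lfloor s\rfloor\bmod M)\big)\quad\text{with probability }p(s).
\]
Above the level $\zeta^{-1}(d)$, we have $r\ge r(\zeta^{-1}(d))/L$. We can therefore choose $\varepsilon<1/(M+1)$ so small that every jump other than a reset lowers the depth by at most $\delta$. Since $\zeta^{-1}(d)\to\lambda_0$, the depth after a reset lies in $[-1,0]$ for large $k$.

As $\lambda_0\le\lambda_t\le\lambda_0+N_t$, Gronwall's inequality gives $\lambda_0T\le E[N_T]<\infty$. There are $M+2$ sizes, so $I_x(T_1;Y_1)\le\ln(M+2)$. All values are then finite by \eqref{eq:finite} and Theorem \ref{thm:upper}.

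\medskip
\emph{Step 2: A typical cycle.} In Steps 2 and 3 we work under $P_x$ with $\zeta(x)\in[-1,0]$, and all estimates are uniform in such $x$. Let $\sigma$ be the index of the first reset, and $S_i:=\zeta(x)+\xi_1+\cdots+\xi_i$. Realize the random choices by independent uniform variables $\upsilon_i$, so that jump $i$ reports a residue when $Z_i<d$ and $\upsilon_i<p(Z_i)$. Put $B_i:=\one_{\{\upsilon_i<p(S_i)\}}$. Let $\mathcal E$ be the event on which:
\begin{itemize}
\item[(a)] $S_a\le\ell$, $S_b\ge6\ell\ln k$ and $S_m<d\le S_{2k}$;
\item[(b)] $\xi_i<M-1$ for $i\le2k$;
\item[(c)] $B_i=0$ for $i\le a$, and $B_i=1$ for $b\le i\le2k$;
\item[(d)] for $i\le2k$, both $\lfloor s\rfloor$ and $\one_{\{\upsilon_i<p(s)\}}$ are constant for $s\in[S_i-2k\delta,S_i]$.
\end{itemize}
Then $P_x(\mathcal E^c)=O(k^{-2})$. For (a), this follows from Chernoff's bound, and for (b) from $e^{-(M-1)}\le k^{-3}$. For (c), use (a) together with $p(\ell)\le ek^{-3}$ and $1-p(6\ell\ln k)\le k^{-3}$. For (d), the fractional part of $S_i$ has density at most $2$ and $|p'|\le1$, so each $i$ contributes at most $6k\delta$.

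For $i\le\sigma$, we have
\begin{equation}\label{eq:close}
S_i-(i-1)\delta\le Z_i\le S_i.
\end{equation}
Since $d$ is an integer, it follows that on $\mathcal E$, $\sigma$ is the first $i$ with $S_i\ge d$. Thus $m<\sigma\le2k$ on $\mathcal E$, and
\begin{equation}\label{eq:marks}
Y_i=\varepsilon+\varepsilon B_i\big(1+(\lfloor S_i\rfloor\bmod M)\big)\qquad\text{for }i<\sigma.
\end{equation}

\medskip
\emph{Step 3: The information in one cycle.} Let $W:=\lfloor S_b\rfloor$. By the monotonicity of $g_k$ in $k$, the Markov property and the chain rule,
\begin{align}
\sum_{i=0}^{b-1}E_x[g_k(\lambda_{T_i})]&\ge\sum_{i=0}^{b-1}E_x[g_{m-i}(\lambda_{T_i})]=\sum_{i=0}^{b-1}I(\xi_{i+1};Y_{m+1:\infty}\mid Y_{1:m},\xi_{1:i})\notag\\
&=I(\xi_{1:b};Y_{m+1:\infty}\mid Y_{1:m})\ge H(W\mid Y_{1:m})-H(W\mid Y_{1:\infty}).\label{eq:block}
\end{align}

On $\mathcal E$, the full sequence of sizes determines $W$. Indeed, it determines $\sigma$ and, by (c) and \eqref{eq:marks}, the residues of $\lfloor S_b\rfloor,\ldots,\lfloor S_{\sigma-1}\rfloor$. By (b), the successive differences of these integers lie in $\{0,\ldots,M-1\}$, and so does $d-\lfloor S_{\sigma-1}\rfloor$. All these differences are thus determined by their residues. Now $W+1$ is a non-negative integer with mean at most $b+1$, and such a variable with mean $u$ has entropy at most $1+\ln(1+u)$. With $q:=P_x(\mathcal E^c)$, we obtain
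\begin{equation}\label{eq:decode}
H(W\mid Y_{1:\infty})\le\ln2+q\Big(1+\ln\Big(1+\frac{b+1}{q}\Big)\Big)=O(1).
\end{equation}

Next, let
\[
\Theta:=\lfloor S_a/M\rfloor,\qquad\Xi:=(S_a\bmod M,\ \xi_{a+1:m}),\qquad B:=B_{a+1:m}.
\]
For $a\le i\le m$, $S_i-M\Theta$ is a function of $\Xi$. So, given $\Xi$, the variables $W$ and $\Theta$ determine each other. Moreover, by (c) and \eqref{eq:marks}, $Y_{1:m}$ is a function of $(\Xi,B)$ on $\mathcal E$. Hence $H(Y_{1:m}\mid\Xi,B)\le\ln2+qm\ln(M+2)=O(1)$, and
\begin{align}
H(W\mid Y_{1:m})&\ge H(W\mid\Xi,B)-H(Y_{1:m}\mid\Xi,B)\notag\\
&\ge H(\Theta\mid\Xi)-I(\Theta;B\mid\Xi)-O(1).\label{eq:hidden}
\end{align}
By the entropy power inequality, $h(\Gamma_a)\ge\frac12\ln a$, so
\[
H(\Theta\mid\Xi)=h(S_a)-h(S_a\bmod M)\ge\tfrac12\ln a-\ln M\ge\tfrac12\ln k-3\ln\ln k-O(1).
\]
Given $(\Theta,\Xi)$, the coordinates of $B$ are independent Bernoulli variables with log-odds $S_i/\ell-3\ln k$. The relative entropy between Bernoulli laws with log-odds $u$ and $v$ is at most $(u-v)^2/8$, because the second derivative of $\ln(1+e^u)$ is at most $1/4$. Apply \eqref{eq:golden} with the product law in which $M\Theta$ is replaced by $a$. This gives
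\[
I(\Theta;B\mid\Xi)\le\frac{mE[(M\Theta-a)^2]}{8\ell^2}\le\frac{k(a+(M+1)^2)}{2\ell^2}=O(1).
\]
Combine these estimates with \eqref{eq:block}--\eqref{eq:hidden}. By \eqref{eq:gbound}, stopping the sum at $\sigma$ costs at most $qb\eta_1=o(1)$. Hence, for a constant $C'$,
\begin{equation}\label{eq:cycle}
E_x\Big[\sum_{0\le i<b\wedge\sigma}g_k(\lambda_{T_i})\Big]\ge c_k':=\tfrac12\ln k-3\ln\ln k-C'.
\end{equation}
Under $P$, the first jump is a reset. So $G_k(T_{b+1})\ge c_k'$, and Lemma \ref{lem:value} gives $(i)$.

\medskip
\emph{Step 4: The long run.} Under $P_x$, the overshoot $Z_\sigma-d$ is standard exponential on $\{\sigma<\infty\}$, so $E_x[Z_{\sigma\wedge i}]\le d+1$ for all $i$. By \eqref{eq:close} and Wald's identity,
\[
E_x[\sigma]\le\bar\sigma:=\frac{d+2}{1-\delta}=k\big(1+O(1/\ln k)\big).
\]
Under $P$, let $1=\sigma_1<\sigma_2<\cdots$ be the indices of the resets, and let $K_T$ be the number of resets before time $T$. The event $\{j\le K_T\}$ is known at the $j$th reset. Since $N_{T-}\le\sum_{j\le K_T}(\sigma_{j+1}-\sigma_j)$, we get $E[N_T]\le\bar\sigma E[K_T]$. In the same way, apply \eqref{eq:cycle} to each cycle that starts before $T$. At most $b$ of the resulting terms belong to jumps after $T$, so
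\[
G_k(T)\ge c_k'E[K_T]-b\eta_1.
\]
By \eqref{eq:gap} and \eqref{eq:gbound}, the lower limit in $(ii)$ is at least $c_k'/\bar\sigma=(c_k'-O(1))/k$.
\end{proof}

\section{An equivalence: When a universal bound exists}
\label{sec:equiv}

We now show that the condition $L<\infty$ in Theorem \ref{thm:upper} cannot be weakened.

\begin{theorem}(The equivalence)\label{thm:equiv}
Fix a drift as in Assumption \ref{ass:model} and an integer $k\ge1$. Then $(i)$ holds if and only if $(ii)$ does:
\begin{itemize}
\item[$(i)$] $L<\infty$.
\item[$(ii)$] There is a finite $C$ such that $V_\infty(\tau)\le V_k(\tau)+C(1+E[N_{\tau-}])$ for all jump laws and all horizons.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, $(i)$ implies $(ii)$. Assume that $L=\infty$, and take a sequence of levels $\lambda_0<x<y$ with $r(x)/r(y)\to\infty$. We show that $(ii)$ fails for $\tau=T_2$.

Let $K$ be a Lipschitz constant of $r$, $w:=r(x)/(2K)$ and $A:=[x-w,x)\subset(\lambda_0,\infty)$. On $A$, we have $r(x)/2\le r\le3r(x)/2$. Under $P_x$, the level $\lambda_{T_1-}$ has the density $e^{\zeta(x)-\zeta(v)}/r(v)$ on $(\lambda_0,x)$. So it lies in $A$ with probability at least $c:=1-e^{-1/(3K)}$, and its conditional density on $A$ is at most $1/(cKw)$. Also,
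\[
\Lambda:=\zeta(y)-\zeta(y+w)\ge\int_0^w\frac{dt}{r(y)+Kt}=\frac1K\ln\Big(1+\frac{r(x)}{2r(y)}\Big)\to\infty.
\]
Let $\chi\in[y,y+w]$ be random, with $\zeta(y)-\zeta(\chi)$ uniform on $[0,\Lambda]$. Let $j(v)$ be the integer part of the point of $[0,\Lambda]$ nearest to $\zeta(y)-\zeta(v)$. Choose $\varepsilon\le1/k$ so small that $\varepsilon(2+\Lambda)<y-x$, and that a jump of size $\varepsilon$ from $[y,y+w+1]$ changes the depth by at most one.

Define the jump law as follows. From the level $\lambda_0$, the size is $x-\lambda_0$. From a level $v>\lambda_0$, toss a fair coin. On heads, the size is $\varepsilon$. On tails, it is $\chi-v$, with a fresh copy of $\chi$, if $v\in A$, and $\varepsilon(2+j(v))$ otherwise. Then $\lambda_{T_1}=x$ under $P$, and by Lemma \ref{lem:value},
\[
V_\infty(T_2)=V_k(T_2)+g_k(x)=V_1(T_2)+g_1(x).
\]

These values are finite. The sizes lie in a compact subset of $(0,\infty)$. Under $P_x$, those below $y-x$ take finitely many values, and the others are bounded shifts of $\chi$, which has a bounded density. So $I_x(T_1;Y_1)<\infty$, and $V_1(T_2)<\infty$ by \eqref{eq:finite}. Furthermore, $g_1(x)\le h_x(Z_2\mid Y_1)-1<\infty$, because $\phi_{Y_1}(Z_1)$ is bounded.

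It remains to show that $g_k(x)\to\infty$. Under $P_x$, let $F$ be the event that $\lambda_{T_1-}\in A$, that coins $1$ and $k+1$ show tails, and that those in between show heads. Then $P_x(F)\ge c2^{-k-1}$, and $F$ is determined by $Y_{1:k}$ and $\one_{\{Y_{k+1}=\varepsilon\}}$. Given $F$, the variables $\lambda_{T_1-}$, $\chi=\lambda_{T_1}$ and $\xi_2,\xi_3,\ldots$ are independent, and $Y_1=\chi-\lambda_{T_1-}$ lies in an interval of length $2w$. Thus
\[
I(\chi;Y_1\mid F)=h(Y_1\mid F)-h(\lambda_{T_1-}\mid F)\le\ln\frac2{cK}.
\]
Given $F$ and $Y_1$, the variables $T_1$ and $\chi$ determine each other. By the chain rule,
\[
g_k(x)\ge P_x(F)\,I(\chi;Y_{k+1}\mid Y_1,F)\ge P_x(F)\Big(I(\chi;Y_{k+1}\mid F)-\ln\frac2{cK}\Big).
\]
Given $F$, we have $\zeta(y)-\zeta(\chi)>\xi_2+\cdots+\xi_{k+1}$ with probability tending to one. In that case, the intensity stays in $[y,y+w+1]$ on $[T_1,T_{k+1})$, and
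\[
\big|Y_{k+1}/\varepsilon-2-(\zeta(y)-\zeta(\chi))\big|\le\xi_2+\cdots+\xi_{k+1}+k.
\]
So the pair $\Lambda^{-1}(\zeta(y)-\zeta(\chi),\,Y_{k+1}/\varepsilon-2)$ converges in law to the uniform distribution on the diagonal of $[0,1]^2$, whose mutual information is infinite. By lower semicontinuity, $I(\chi;Y_{k+1}\mid F)\to\infty$.
\end{proof}

For instance, a bounded drift has $r(x)\to0$ as $x\to\infty$, so it admits no universal bound.

\section{Application: Concave drifts and Euler's constant}
\label{sec:application}

If $\mu$ is concave, then $-\mu(x)/(x-\lambda_0)$ and $(x-\lambda_0)/x$ are both non-decreasing, so $L=1$. This covers the exponentially decaying intensity, $\mu(x)=-\alpha(x-\lambda_0)$ with $\alpha>0$. For a fixed drift, let $C_k$ be the smallest constant such that
\[
V_\infty(\tau)\le V_k(\tau)+C_k\big(E[N_{\tau-}]+k-1\big)
\]
for all jump laws and all horizons.

\begin{theorem}(The best constants)\label{thm:constants}
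If $L=1$, and in particular if $\mu$ is concave, then
\[
C_1=\gamma,\qquad C_k=\frac{\ln k+O(\ln\ln k)}{2k}\quad\text{as }k\to\infty.
\]
\end{theorem}

\begin{proof}
Theorems \ref{thm:upper} and \ref{thm:lower} give the second statement and $C_1\le\gamma$. For the reverse inequality, note that $r$ increases to some $\alpha\in(0,\infty)$. For a large $x$, let the size of a jump from the level $v$ be
\[
x-\lambda_0\ \text{ if }v=\lambda_0,\qquad x\ \text{ if }\lambda_0<v\le x,\qquad1+\frac{\lfloor x\min(v,2x)\rfloor}{x}\ \text{ if }v>x.
\]
There are finitely many sizes, so the values at $T_2$ are finite. We have $N_{T_2-}=1$, and $V_\infty(T_2)-V_1(T_2)=g_1(x)$ by Lemma \ref{lem:value}. Under $P_x$, the size $Y_1=x$ is constant, so $g_1(x)\ge I_x(\xi_1;Y_2)$.

Use the same $\xi_1,\xi_2$ for all $x$. As $x\to\infty$, the decreases of the intensity during the first two waiting times tend to $\alpha\xi_1$ and $\alpha\xi_2$. Hence $(2x+1-Y_2)/\alpha\to\xi_1+\xi_2$ almost surely. By lower semicontinuity,
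\[
\liminf_{x\to\infty}g_1(x)\ge I(\xi_1;\xi_1+\xi_2)=h(\Gamma_2)-1=\gamma.\qedhere
\]
\end{proof}

The constant $\gamma$ is approached at the horizon $T_2$. We do not claim that it is also the best long-run rate for $k=1$.

For $L=1$ and $k=1,2,10,100$, the coefficient $\eta_k/k$ in \eqref{eq:main} is below $0.578$, $0.424$, $0.159$ and $0.028$, respectively. These bounds do not depend on the baseline intensity, the speed of decay, the price $\rho$ or the jump law.

\begin{thebibliography}{99}

\bibitem{AALMZ} G. Aishwarya, I. Alam, D. Li, S. Myroshnychenko and O. Zatarain-Vera. Entropic exercises around the Kneser--Poulsen conjecture. arXiv:2210.12842, 2022.

\bibitem{AL} G. Aishwarya and D. Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

\bibitem{AIS} J. Amendinger, P. Imkeller and M. Schweizer. Additional logarithmic utility of an insider. \emph{Stochastic Process. Appl.}, 75:263--286, 1998.

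\bibitem{ADI} S. Ankirchner, S. Dereich and P. Imkeller. The Shannon information of filtrations and the additional logarithmic utility of insiders. \emph{Ann. Probab.}, 34:743--778, 2006.

\bibitem{EJ} R. Elliott and M. Jeanblanc. Incomplete markets with jumps and informed agents. \emph{Math. Methods Oper. Res.}, 50:475--492, 1999.

\bibitem{EM} P. A. Ernst and O. Mostovyi. The value of partial information. arXiv:2505.08943, 2025.

\bibitem{ER} P. A. Ernst and L. C. G. Rogers. The value of insight. \emph{Math. Oper. Res.}, 45, 2020.

\bibitem{ED} H. Eyjolfsson and K. R. Dahl. Stochastic control with self-exciting processes. arXiv:2605.12035, 2026.

\bibitem{ET} H. Eyjolfsson and D. Tj\o stheim. Self-exciting jump processes with applications to energy markets. \emph{Ann. Inst. Statist. Math.}, 70:373--393, 2018.

\bibitem{GLM} E. Gassiat, B. Landelle and E. Moulines. Forgetting of the initial distribution for non-ergodic hidden Markov chains. arXiv:0810.2123, 2008.

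\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90, 1971.

\bibitem{Jacod} J. Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 31:235--253, 1975.

\bibitem{KN} S. Karlin and A. Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.}, 13:1251--1279, 1963.

\bibitem{Kelly} J. L. Kelly. A new interpretation of information rate. \emph{Bell System Tech. J.}, 35:917--926, 1956.

\bibitem{Lember} J. Lember. On approximation of smoothing probabilities for hidden Markov models. arXiv:0910.4636, 2009.

\bibitem{PW} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem{Sharan} V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. arXiv:1612.02526, 2016.

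\bibitem{Venkat} K. Venkat, T. Weissman, Y. Carmon and S. Shamai. Information, estimation, and lookahead in the Gaussian channel. arXiv:1302.2167, 2013.

\bibitem{ZSE} R. Zamir, S. Shamai and U. Erez. Nested linear/lattice codes for structured multiterminal binning. \emph{IEEE Trans. Inform. Theory}, 48:1250--1276, 2002.

\end{thebibliography}

\end{document}
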